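\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bM}{\mathbf M}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bL}{\mathbf L}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bD}{\mathbf D}
\newcommand{\bS}{\mathbf\Sigma}
\newcommand{\bn}{\mathbf n}
\newcommand{\br}{\mathbf r}
\newcommand{\kn}{\kappa^{\rm nest}}
\newcommand{\kb}{\kappa^{\rm bal}}
\newcommand{\eop}{\hfill$\Box$\bigskip}

\begin{document}

\title{Optimal designs for comparing dependent regression curves -- common, nested and interlaced time points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

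\begin{abstract}
Two regression curves are to be compared from $N$ observations which are correlated over time and across the groups. Schorning and Dette (2021) optimized the weights of a special linear estimator, assuming that both groups are observed at the same time points, and chose these points numerically. We optimize over all linear unbiased estimators, all allocations to the groups and separate time points in each group. For every convex monotone criterion we determine the exact constant in the $N^{-2}$ excess over the continuous time optimum. It is given by a local problem, which we solve in the rank one case. This case covers identical models in the two groups, and also the maximal variance criterion whenever the maximum is unique. Depending on a sign, the best arrangement either repeats a finite block, which is nested and explicit for correlations $|\varrho|\ge1/2$, or interlaces the groups in a balanced order. In the second case every rational allocation is optimal on a whole interval of variance ratios. Common time points can inflate the excess by a factor arbitrarily close to four.
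\end{abstract}

\section{Introduction}

If the errors of a regression model form a continuous process on a fixed interval, no design can beat the best linear unbiased estimator (BLUE) computed from the whole trajectory. A design is therefore judged by its excess over this bound. For a single response with errors of Brownian type, \citet{SY66,SY68} showed that the smallest excess is of order $N^{-2}$ and found asymptotically optimal designs; see \citet{Ri96} for smoother processes. Estimators which imitate the continuous time BLUE were constructed by \citet{DPZ16} and \citet{DKZ17}, and a convex relaxation on finite design spaces is due to \citet{PHM22}.

Designs for the comparison of two curves were introduced by \citet{DS16} for independent data. \citet{DSK17} allowed for correlation within two independent groups, and \citet{SD21} added correlation between the groups. The latter authors derived the continuous time BLUE (their Theorem 3.1) and the optimal weights in a class of discrete approximations to it (their Theorem 4.2). Their designs use the same time points in both groups and are found by a numerical search.

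Whether two correlated responses should be observed together has also been asked for prediction. \citet{LZ15} study the degree of collocation of good cokriging designs, \citet{DMK22} find optimal designs among the collocated ones, and \citet{CFW26} examine the gain from an auxiliary response observed at other sites. \citet{LU25} schedule the samples of correlated Wiener processes for real time estimation. We are not aware of a sharp optimality result for regression in two dependent groups with unrestricted time points.

The present paper gives such a result. It removes three restrictions from Theorem 4.2 of \citet{SD21}, namely the form of the estimator, the equal group sizes and the common time points, and it includes the time points in the optimization. For a single response only the density of the design points matters asymptotically. For two dependent groups the relative position of the two sets of points enters the constant as well, and finding the best position is the main difficulty.

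One of the arrangements that we obtain is described by balanced (Sturmian) words. These are known to be optimal in other scheduling problems \citep{Ha85,DS19}. Our analysis of this case borrows the non-crossing principle of \citet{AL83} and the idea of corners at rational rotation numbers from \citet{Ma90}. Their theorems concern a different functional, so we give direct proofs. The benefit of shifting two equidistant grids by half a step is familiar from quantization \citep{Va93}.

Section \ref{sec2} sets up the model and the estimator. The exact asymptotic excess is derived in Section \ref{sec3}, and the optimal local arrangements are determined in Section \ref{sec4}. Section \ref{sec5} applies the results to confidence bands for the difference of the curves.

\section{Simultaneous estimation from different time points}\label{sec2}

Let $0<a<b$. As in \citet{SD21}, the responses are
\begin{equation}\label{model}
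\begin{pmatrix}Y_1(t)\\Y_2(t)\end{pmatrix}
=\bF^\top(t)\theta+\bS^{1/2}\boldsymbol\varepsilon(t),\quad t\in[a,b],\qquad
\bS=\begin{pmatrix}\sigma_1^2&\varrho\sigma_1\sigma_2\\ \varrho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix}.
\end{equation}
Here $\theta\in\mathbb R^m$, the components of $\boldsymbol\varepsilon$ are independent standard Brownian motions, and $\bS$ is known and positive definite. We assume that the $m\times2$ matrix $\bF$ is twice continuously differentiable. Put $\bG(t)=\bS^{-1}\dot\bF^\top(t)$ on $[a,b]$ and $\bG(t)=\bS^{-1}\bF^\top(a)/a$ on $[0,a)$, and suppose that
\[
\bM=\int_0^b\bG^\top(t)\bS\bG(t)\,dt
\]
is non-singular. The continuous time BLUE has covariance matrix $\bM^{-1}$ \citep[Theorem 3.1]{SD21}.

A \emph{design} is a pair $T=(T_1,T_2)$ of finite subsets of $[a,b]$. Group $\ell$ is observed on $T_\ell$, and the sample size is $|T|=|T_1|+|T_2|$. The points of $T_\ell$ cut $(0,\max T_\ell]$ into intervals. With the convention $Y_\ell(0)=0$, let $\mathbf Z$ be the vector of the increments of $Y_1$ and $Y_2$ over their respective intervals. Write $\mathbb E\mathbf Z=\mathbf X\theta$ and $\operatorname{Cov}(\mathbf Z)=\mathbf K$, and put $\bM(T)=\mathbf X^\top\mathbf K^{-1}\mathbf X$.

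Let $\mathcal S(T)$ be the space of functions $u=(u_1,u_2)^\top$ on $[0,b]$ such that $u_\ell$ is a linear combination of the indicators of the intervals of group $\ell$. We use the norm $\|u\|^2=\int_0^bu^\top\bS u\,dt$. The first lemma is the bivariate form of the projection argument of \citet{SY66}.

\begin{lemma}\label{proj}
A linear unbiased estimator of $\theta$ exists if and only if $\bM(T)$ is non-singular. The best one is $\bM(T)^{-1}\mathbf X^\top\mathbf K^{-1}\mathbf Z$, with covariance matrix $\bM(T)^{-1}$. For every design and every $v\in\mathbb R^m$,
\begin{equation}\label{dist}
v^\top\{\bM-\bM(T)\}v=\min_{u\in\mathcal S(T)}\|\bG v-u\|^2 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
The first two statements are the Gauss--Markov theorem. The increments of $Y_k$ over $I$ and of $Y_\ell$ over $J$ have covariance $\Sigma_{k\ell}|I\cap J|$. So $\mathbf K$ is the Gram matrix of the basis of indicators of $\mathcal S(T)$. The inner products of $\bG v$ with this basis form the vector $\mathbf Xv$. Hence $v^\top\bM(T)v$ is the squared norm of the projection of $\bG v$ onto $\mathcal S(T)$, while $v^\top\bM v=\|\bG v\|^2$.
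\eop

Let $\Phi$ be a real convex function on the positive definite matrices which is nondecreasing in the Loewner ordering. For the comparison of curves, \citet{SD21} use
\begin{equation}\label{phip}
\Phi_p(\mathbf V)=\|c^\top\mathbf Vc\|_{L^p[a,b]},\qquad c(t)=\bF(t)(1,-1)^\top,\quad 1\le p\le\infty .
\end{equation}
We study the smallest possible excess
\[
\mathcal E_N=\inf\ \Phi(\operatorname{Cov}(\hat\theta))-\Phi(\bM^{-1}),
\]
where the infimum is over all designs with $|T|\le N$ and all linear unbiased estimators. Under the restriction $T_1=T_2$ we write $\mathcal E_N^{\rm com}$. Every estimator and design of \citet{SD21} with at most $N$ observations in total has excess at least $\mathcal E_N^{\rm com}$.

\section{The distance to the continuous time model}\label{sec3}

A \emph{pattern} is a pair $P=(P_1,P_2)$ of partitions of $[0,1]$ into intervals, and $|P|$ is the total number of intervals. Define a nonnegative definite $2\times2$ matrix $\bR_P$ by
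\[
\zeta^\top\bR_P\zeta=12\min_u\int_0^1(t\zeta-u(t))^\top\bS(t\zeta-u(t))\,dt,\qquad\zeta\in\mathbb R^2,
\]
where $u_\ell$ is constant on the intervals of $P_\ell$. For nonnegative definite $\bQ$ let
\begin{equation}\label{kappa}
\kappa(\bQ)=\inf_P|P|^2\tr(\bR_P\bQ).
\end{equation}
If $P_1=P_2$ has intervals of lengths $h_i$, then $\bR_P=\sum_ih_i^3\,\bS$. The infimum over such patterns is therefore $4\tr(\bS\bQ)$. For any pattern, the common refinement of $P_1$ and $P_2$ has fewer than $|P|$ intervals. Consequently
\begin{equation}\label{four}
\tr(\bS\bQ)\le\kappa(\bQ)\le4\tr(\bS\bQ).
\end{equation}

Let $\mathcal L$ be the subdifferential of $\Phi$ at $\bM^{-1}$. It is compact and convex, and by monotonicity its elements are nonnegative definite. For $\bL\in\mathcal L$ put
\[
\bQ_\bL(t)=\dot\bG(t)\bM^{-1}\bL\bM^{-1}\dot\bG^\top(t),\qquad t\in[a,b].
\]

\begin{theorem}\label{main}
In model \eqref{model},
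\begin{align}
\lim_{N\to\infty}N^2\mathcal E_N&=\frac1{12}\sup_{\bL\in\mathcal L}\Big(\int_a^b\kappa(\bQ_\bL(t))^{1/3}dt\Big)^3,\label{lim}\\
\lim_{N\to\infty}N^2\mathcal E_N^{\rm com}&=\frac1{12}\sup_{\bL\in\mathcal L}\Big(\int_a^b\{4\tr(\bS\bQ_\bL(t))\}^{1/3}dt\Big)^3.\label{limcom}
\end{align}
\end{theorem}

\noindent\textbf{Proof.}
\emph{Lower bound.} Fix $\bL\in\mathcal L$ and write $\bM^{-1}\bL\bM^{-1}=\sum_iv_iv_i^\top$. We have $\bM(T)^{-1}\ge\bM^{-1}+\bM^{-1}\{\bM-\bM(T)\}\bM^{-1}$. The subgradient inequality and \eqref{dist} therefore give
\begin{equation}\label{sub}
\Phi(\bM(T)^{-1})-\Phi(\bM^{-1})\ge\sum_i\operatorname{dist}^2(\bG v_i,\mathcal S(T)).
\end{equation}
Fix $\eta>0$ and divide $[a,b]$ into $J$ equal intervals $I_j$. Divide each $I_j$ into $\lceil\eta N/J\rceil$ equal cells, and add all end points of cells to both $T_1$ and $T_2$. The right side of \eqref{sub} does not increase. The enlarged design $T'$ induces a pattern $P^j$ on $I_j$, and $\sum_j|P^j|\le(1+2\eta)N+2J$.

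The function $\kappa(\bQ_\bL(\cdot))$ is upper semicontinuous, so it has a maximizer $t_j$ in the closure of $I_j$. Put $\tilde\bG(t)=\bG(t_j)+(t-t_j)\dot\bG(t_j)$ on $I_j$ and $\tilde\bG=\bG$ on $[0,a)$. By uniform continuity of $\dot\bG$, the oscillation of $\bG-\tilde\bG$ on each cell is at most $\iota_J/(\eta N)$, where $\iota_J\to0$ as $J\to\infty$. Thus replacing $\bG$ by $\tilde\bG$ changes each distance to $\mathcal S(T')$ by $O(\iota_J/(\eta N))$, uniformly in $T$. By scaling and H\"older's inequality,
\begin{align*}
12\sum_i\operatorname{dist}^2(\tilde\bG v_i,\mathcal S(T'))
&=\sum_j|I_j|^3\tr(\bR_{P^j}\bQ_\bL(t_j))
\ge\sum_j\frac{|I_j|^3\kappa(\bQ_\bL(t_j))}{|P^j|^2}\\
&\ge\frac{\big(\int_a^b\kappa(\bQ_\bL(t))^{1/3}dt\big)^3}{\{(1+2\eta)N+2J\}^2}.
\end{align*}
Let $N\to\infty$, then $J\to\infty$, and then $\eta\to0$. This proves the lower bound in \eqref{lim}.

\emph{Upper bound.} A \emph{scheme} is a finite partition of $[a,b]$ into intervals $I$, each with a pattern $P_I$ and a number $\xi_I>0$, such that $\sum_I\xi_I|I|=1$. Divide $I$ into $\lfloor(N-2)\xi_I|I|/|P_I|\rfloor$ equal cells and put a scaled copy of $P_I$ in each. Observe each group at $a$ and at the right end points of its intervals. This design $T_N$ has at most $N$ observations. The minimization in \eqref{dist} splits over the cells, and linearizing $\bG$ on each cell gives
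\[
N^2\{\bM-\bM(T_N)\}\to\bD=\frac1{12}\sum_I\frac{|P_I|^2}{\xi_I^2}\int_I\dot\bG^\top\bR_{P_I}\dot\bG\,dt .
\]
Near $\bM^{-1}$ the function $\Phi$ is Lipschitz, and its directional derivative at $\bM^{-1}$ is the support function of $\mathcal L$ \citep[Theorem 23.4]{Ro70}. Hence
\begin{equation}\label{up}
\limsup_{N\to\infty}N^2\mathcal E_N\le\inf_{\bD\in\mathcal D}\max_{\bL\in\mathcal L}\tr(\bM^{-1}\bL\bM^{-1}\bD),
\end{equation}
where $\mathcal D$ is the closure of the set of matrices $\bD$ of all schemes.

The set $\mathcal D$ is convex. Indeed, take a fine common refinement of two schemes, and use the first scheme on a fraction $s$ of each interval and the second on the rest. This is again a scheme, and its matrix tends to the corresponding convex combination as the mesh tends to zero. For a bilinear function on two closed convex sets, one of them bounded, infimum and supremum can be interchanged \citep[Corollary 37.3.2]{Ro70}. It remains to bound the infimum in \eqref{up} for fixed $\bL$.

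The matrices $|P|^2\bR_P$ have a countable dense subset. So $\kappa$ is the decreasing limit of continuous functions $\kappa_i$, each a minimum over finitely many patterns. On every interval of a fine partition choose the best of these patterns at the left end point $t$, and take $\xi_I$ proportional to $\{\kappa_i(\bQ_\bL(t))+\eta\}^{1/3}$. As the mesh tends to zero, the trace in \eqref{up} has upper limit at most $\frac1{12}(\int_a^b\{\kappa_i(\bQ_\bL)+\eta\}^{1/3}dt)^3$. Letting $i\to\infty$ and $\eta\to0$ proves \eqref{lim}. The same proof, restricted to patterns with $P_1=P_2$, gives \eqref{limcom}.
\eop

Formula \eqref{limcom} is of the classical Sacks--Ylvisaker type. The effect of separate time points is contained in $\kappa$, and the proof shows how good patterns are assembled into designs. We call common time points \emph{asymptotically optimal} if the two limits agree.

\section{Optimal arrangements of the time points}\label{sec4}

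We now evaluate $\kappa=\kappa(\zeta\zeta^\top)$ for $\zeta\in\mathbb R^2$. Put
\[
A=\sigma_1^2\zeta_1^2,\qquad B=\sigma_2^2\zeta_2^2,\qquad C=\varrho\sigma_1\sigma_2\zeta_1\zeta_2 .
\]
Common time points give the value $4(A+B+2C)$. If $C=0$, then $\kappa=(A^{1/3}+B^{1/3})^3$. For $\varrho=0$ this is the infimum of $(n_1+n_2)^2(A/n_1^2+B/n_2^2)$. For $\zeta_1\zeta_2=0$, the lower bound in \eqref{four} is approached by giving all intervals but one to the same group. From now on let $C\ne0$.

For a pair $u=(u_1,u_2)$ of step functions on an interval $[0,H]$ define
\[
e_\ell(t)=t-u_\ell(t),\qquad q(e)=Ae_1^2+2Ce_1e_2+Be_2^2,\qquad W=12\int_0^Hq(e(t))\,dt .
\]
Let $n_\ell$ be the number of intervals of constancy (\emph{pieces}) of $u_\ell$, and let $n=n_1+n_2$. Rescaling in \eqref{kappa} shows that
\begin{equation}\label{cell}
\kappa=\inf_u n^2W/H^3 .
\end{equation}
The same infimum is obtained from \emph{periodic pairs}, which satisfy $u_\ell(t+H)=u_\ell(t)+H$ on $\mathbb R$ and for which $n_\ell$ counts the jumps in a period. Indeed, a pair on $[0,H]$ with $n$ pieces extends periodically with at most $n$ jumps, and $R$ periods of a periodic pair have at most $Rn+2$ pieces.

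In both classes the minimum of $W$ is attained if $H$ is fixed and $n$ is bounded. To see this, pass to a minimizing sequence in which the jump times converge, as do the values on all pieces of positive limiting length, and apply Fatou's lemma.

\subsection{Nested designs}

The \emph{nested pattern of order $k$} has one interval in the first group and $k$ equal intervals in the second. When it is repeated, the first group is observed at every $k$th time point of the second. Order one means common time points. For $C<0$ we have
\begin{equation}\label{square}
q(e)=(1-\varrho^2)Ae_1^2+\big(\sqrt B\,e_2-|\varrho|\sqrt A\,e_1\big)^2 .
\end{equation}
Centering the two terms separately shows that this pattern has the value
\[
\kn(k)=(k+1)^2\Big\{(1-\varrho^2)A+\frac{(\sqrt B-|\varrho|\sqrt A)^2}{k^2}\Big\}.
\]

\begin{theorem}\label{nested}
Let $C<0$, and label the groups so that $A\le B$.
\begin{enumerate}
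\item[(a)] If $|\varrho|\ge1/2$ or $\varrho^2B\ge A$, then $\kappa=\min_{k\ge1}\kn(k)$.
\item[(b)] In all cases the infimum \eqref{kappa} is attained, either by a nested pattern or by a pattern with $25\le|P|^2<8/\{\varrho^2(1+|\varrho|)\}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
Let $W_n$ be the minimum of $W$ over pairs on $[0,1]$ with at most $n$ pieces. Call $n$ a \emph{record} if $n^2W_n$ is smaller than $\min_k\kn(k)$ and than $j^2W_j$ for all $2\le j<n$. We show that every record satisfies
\begin{equation}\label{record}
\varrho^2B<A,\qquad 25\le n^2<\frac8{\varrho^2(1+|\varrho|)} .
\end{equation}
This proves (b). It also proves (a), because the last bound is at most $64/3$ if $|\varrho|\ge1/2$.

Let $u$ attain $W_n$ for a record $n$. It has exactly $n$ pieces. If both components jumped at a point $s$, with $j$ pieces to its left, then H\"older's inequality would give
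\[
W_n\ge s^3W_j+(1-s)^3W_{n-j}>n^2W_n\Big\{\frac{s^3}{j^2}+\frac{(1-s)^3}{(n-j)^2}\Big\}\ge W_n .
\]
So there is no common jump.

Suppose that $u_1$ is nonincreasing. Then $\int_0^1e_1^2\,dt\ge1/12$. The expression in the second square of \eqref{square} has slope $\sqrt B-|\varrho|\sqrt A$ on each of $n-1$ intervals. Hence $n^2W_n\ge\kn(n-1)$, which is excluded. Thus $u_1$ has a positive jump, and in particular $n_1\ge2$.

Choose any set of jumps of $u_1$, with total signed height $Z$. Shift these jumps to the right by $\tau$ and add a constant $\eta$ to $u_1$. For small $(\eta,\tau)$, the integral of $q(e)$ is a polynomial of degree two with quadratic part
\[
A\eta^2-2AZ\eta\tau+(A-|C|)Z\tau^2 .
\]
This form must be nonnegative definite, so $Z^2\le(1-|C|/A)Z$. Taking a single positive jump gives $|C|<A$, that is, $\varrho^2B<A$. Taking all jumps then gives
\begin{equation}\label{rise}
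e_1(1-)-e_1(0+)=1-Z\ge|C|/A .
\end{equation}

Next, $q(e)\ge(A-|C|)e_1^2+(B-|C|)e_2^2$. If $n_1\ge n_2$, it would follow that
\[
W_n\ge\frac{A-|C|}{n_1^2}+\frac{B-|C|}{n_2^2}\ge\frac{A+B-2|C|}2\Big(\frac1{n_1^2}+\frac1{n_2^2}\Big)\ge\frac{\kn(1)}{n^2}.
\]
Therefore $2\le n_1<n_2$ and $n\ge5$.

Finally, slightly lengthening or shortening the interval at either end cannot decrease $W/H^3$. Differentiation gives $q(e(0+))=q(e(1-))=W_n/4$. By \eqref{square}, $e_1^2\le W_n/\{4(1-\varrho^2)A\}$ at both ends. Together with \eqref{rise} this yields
\[
W_n\ge(1-\varrho^2)C^2/A=\varrho^2(1-\varrho^2)B .
\]
On the other hand, $s=\sqrt{A/B}$ lies in $(|\varrho|,1]$, so that
\[
n^2W_n<\kn(1)=4B(1+s^2-2|\varrho|s)\le8(1-|\varrho|)B .
\]
The last two displays complete the proof of \eqref{record}.
\eop

\begin{remark}\label{remnest}
{\rm
The function $\kn$ is convex. Comparing $k=1$ with $k=2$ shows that its minimum is at $k=1$ exactly when
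\begin{equation}\label{thr}
\sqrt{B/A}\le s(\varrho):=|\varrho|+\sqrt{20(1-\varrho^2)/7}.
\end{equation}
If $A=B$ and $C<0$, common time points are optimal for every $\varrho$, because $q(e)\ge(A-|C|)(e_1^2+e_2^2)$ gives $\kappa\ge8(A-|C|)=\kn(1)$.

Some condition is needed in part (a). The form $q$ lies between the two forms $(1\pm|\varrho|)(Ae_1^2+Be_2^2)$. For $A=8$, $B=27$ and $\varrho\to0$ we thus have $\kappa\to125$, whereas $\min_k\kn(k)\to132.75$.
}
\end{remark}

\subsection{Interlaced designs}

Now let $C>0$, and put
\[
\beta_1=A+C,\quad\beta_2=B+C,\quad\alpha_1=\frac{A^2}{\beta_1},\quad\alpha_2=\frac{B^2}{\beta_2},\quad\gamma=\frac{4C(AB-C^2)}{\beta_1\beta_2}.
\]
A sequence of observations is in \emph{balanced order} with proportion $\omega$ if the $k$th one belongs to the first group exactly when $\lfloor k\omega\rfloor>\lfloor(k-1)\omega\rfloor$.

Let $\omega=n_1/n$, where $n=n_1+n_2$ and $1\le n_1\le n_2$ are coprime. The $j$th observation of the first group is then followed by $k_j=\lceil(j+1)n_2/n_1\rceil-\lceil jn_2/n_1\rceil$ observations of the second. Define
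\begin{equation}\label{bal}
\kb(\omega)=n^2\min\sum_{j=1}^{n_1}\Big\{\alpha_1(y_j+y_j')^3+\frac{\alpha_2}{k_j^2}(y_j'+y_{j+1})^3+\gamma(y_j^3+y_j'^{\,3})\Big\}.
\end{equation}
Here $y_{n_1+1}=y_1$, and the minimum is over $y_j,y_j'\ge0$ with $\sum_j(y_j+y_j')=1$. This is a convex problem on a simplex. For $n_1>n_2$ the roles of the groups are exchanged. In particular,
\begin{equation}\label{onek}
\kb\Big(\frac1{k+1}\Big)=(k+1)^2\Big(\alpha_1+\frac\gamma4+\frac{\alpha_2}{k^2}\Big),\qquad\kb\Big(\frac12\Big)=4(A+B-C).
\end{equation}

\begin{theorem}\label{inter}
Let $C>0$.
\begin{enumerate}
\item[(a)] For every rational $\omega\in(0,1)$ there is a periodic pair with $n^2W/H^3=\kb(\omega)$ whose jumps occur at distinct times and in balanced order with proportion $\omega$. Moreover, $\kappa=\inf_\omega\kb(\omega)$.
\item[(b)] The function $(\kb)^{-1/2}$ has a strictly concave extension to $(0,1)$, with a unique maximizer $\omega^*$. Thus $\kappa=\kb(\omega^*)$.
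\item[(c)] For fixed $\varrho$, the optimal proportion $\omega^*$ is a continuous function of $B/A$ with range $(0,1)$. It takes each rational value on an interval of positive length.
\end{enumerate}
\end{theorem}

The proof needs three lemmas. Its idea is to eliminate the time points and to follow only the successive values of $u_2-u_1$, which form a closed walk on the real line.

A \emph{step} $x\to x'$ has length $z=|x'-x|$ and a type. It is either a down-step ($\ell=1$, $x'\le x$) or an up-step ($\ell=2$, $x'\ge x$). Its \emph{gain} is
\[
\tfrac32z-\alpha_\ell z^3-\tfrac\gamma2|x'^{\,3}-x^3| .
\]
A \emph{system} is a finite union of closed walks, regarded as a multiset of steps. Its gain is the sum of the gains of its steps. The \emph{mirror image} of $x\to x'$ is the step $-x'\to-x$, which has the same type and gain. A system is \emph{symmetric} if it equals its mirror image.

For $\bn=(n_1,n_2)$ with $n_1,n_2\ge1$, let $\Gamma(\bn)$ be the largest gain of a system with $n_\ell$ steps of type $\ell$. A system attaining it is \emph{optimal}. The maximum exists, also among symmetric systems. Indeed, a connected component with nonpositive gain can be collapsed to the origin. In a component with positive gain all lengths are bounded, and some step has positive gain and so lies in a fixed bounded set. Clearly $\Gamma$ is positive and superadditive, and it is continuous in $(\alpha_1,\alpha_2,\gamma)$.

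We use three modifications of a system. Their effects follow by direct calculation.
\begin{enumerate}
\item[(E)] If two steps $x\to x'$ and $\tilde x\to\tilde x'$ of the same type satisfy $x<\tilde x$ and $x'>\tilde x'$, then exchanging their ends preserves the types and increases the gain. This is strict convexity of $z^3$; the other terms do not change.
\item[(S)] Suppose that $x\to y\to x'$ is an up-step of length $z_2$ followed by a down-step of length $z_1$. Taking the down-step first changes the gain by $3\gamma z_1z_2(x+x')$.
\item[(M)] Suppose that $x\to y\to x'$ are steps of positive length. A small move of $y$ increases the gain unless $(-1)^\ell(1-\gamma y^2-2\alpha_\ell z^2)$ has the same value for both steps. For two steps of different types, equality of these values reads
\begin{equation}\label{foc}
\alpha_1z_1^2+\alpha_2z_2^2+\gamma y^2=1 .
\end{equation}
\end{enumerate}

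\begin{lemma}\label{rot}
\begin{enumerate}
\item[(a)] We have $\Gamma(k\bn)=k\Gamma(\bn)$ for all integers $k\ge1$. If $n_1,n_2$ are coprime, then $\Gamma(\bn)=2n\,\kb(n_1/n)^{-1/2}$, and this value is attained by a \emph{rotation}. By this we mean a closed walk through points $x_0\le\dots\le x_{n-1}$ with steps $x_i\to x_{(i+n_1)\bmod n}$, which are down-steps exactly for $i\ge n_2$.
\item[(b)] All points of an optimal system lie in $[-\gamma^{-1/2},\gamma^{-1/2}]$, and all lengths are at least some $z_0>0$. The bound $z_0$ is uniform if $n_1/n_2$, $\alpha_1$, $\alpha_2$ and $\gamma$ stay in a compact subset of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
(a) Let $n_1,n_2$ be coprime, and take a best symmetric system with counts $2k\bn$. Its gain is at least $2\Gamma(k\bn)>0$, since any system may be united with its mirror image. Move all steps of length zero to the origin. Let $\bar y>0$ be the largest point, $x^-$ the largest start of an up-step and $x^+$ the smallest start of a down-step. Then $x^-<\bar y$ and $x^+>-\bar y$.

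Within each type, match the starts with the ends in increasing order. This preserves symmetry and, by (E), does not decrease the gain. The system now contains $x^-\to\bar y\to-x^+$. If $x^->x^+$, neither of these steps is its own mirror image. We could then apply (S) to them and to their mirror images and increase the gain. Hence $x^-\le x^+$.

So the up-steps start at the lowest $2kn_2$ points and the down-steps at the highest $2kn_1$ points, counted with multiplicity. By symmetry, the down-steps end at the lowest $2kn_1$ points and the up-steps at the others. Every step therefore raises the rank by $2kn_1$ modulo $2kn$. The residue classes of the ranks modulo $2k$ form $2k$ rotations with counts $\bn$. Thus the total gain is at most $2k\Gamma(\bn)$. It is also at least $2\Gamma(k\bn)\ge2k\Gamma(\bn)$. This proves homogeneity, and it shows that each of these rotations is optimal.

Started at $x_0$, a rotation takes its steps in balanced order. Suppose that $n_1\le n_2$. The down-steps start in the upper half of a symmetric multiset and end in its lower half. So they have the form $y_j\to-y_j'$ with $y_j,y_j'\ge0$. By convexity, the $k_j$ up-steps which follow have equal lengths. The gain is therefore $3\sum_j(y_j+y_j')$ minus the sum in \eqref{bal}. Conversely, all nonnegative $y_j,y_j'$ define a closed walk with this gain. The formula for $\Gamma(\bn)$ follows from
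\begin{equation}\label{scale}
\max_{H>0}(3H-wH^3)=2w^{-1/2},\qquad w>0 .
\end{equation}

(b) There is no step of length zero, because deleting it and halving a positive step of the same type would increase the gain. Equation \eqref{foc} at the largest and the smallest point gives the bound on the points.

Let $z$ be the shortest length, and let $\ell$ be the type of such a step. Delete this step and let its successor start where it started. The gain changes by $O(z)$. The total length of each type was at least $\Gamma(\bn)/3\ge\min(n_1,n_2)\Gamma(1,1)/3$. So if $z$ is small, a step of type $\ell$ remains whose length $z'$ is bounded below uniformly. Halving it restores the counts and gains $\frac34\alpha_\ell z'^{\,3}$. Optimality thus bounds $z$ from below.
\eop

The second lemma connects the walks with the design problem. Put $\lambda=\sup_\bn\Gamma(\bn)/n$, which is finite and positive.

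\begin{lemma}\label{red}
Every optimal rotation yields a periodic pair with $3H-W=\Gamma(\bn)$, whose jumps occur at distinct times and in the order of the steps. Every periodic pair satisfies $3H-W\le\lambda n$.
\end{lemma}

\noindent\textbf{Proof.}
\emph{An identity for nondecreasing pairs.} Put $\delta=u_2-u_1=e_1-e_2$ and
\[
\Psi(e)=4\beta_1e_1^3+4\beta_2e_2^3-6C\delta^2(e_1+e_2).
\]
Between jumps, $\frac d{dt}\Psi(e(t))=12q(e(t))$. For a periodic pair, $W$ is therefore the sum of the decrements of $\Psi$ at the jumps in one period. Simultaneous jumps are taken one after the other.

Consider a jump of $u_\ell$ of height $z>0$ at time $\tau$, which takes $\delta$ to $\delta'$. Let $\bar u$ be the mean of $u$ before and after it, and put
\[
\tau^*=\frac{A\bar u_1+C\bar u_2}{\beta_1}\quad(\ell=1),\qquad\tau^*=\frac{C\bar u_1+B\bar u_2}{\beta_2}\quad(\ell=2).
\]
The decrement of $\Psi$ is
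\begin{equation}\label{drop}
\alpha_\ell z^3+\Big(2C-\frac{4C^2}{\beta_\ell}\Big)|\delta'^{\,3}-\delta^3|+12\beta_\ell z(\tau-\tau^*)^2 .
\end{equation}
To check this for $\ell=1$, write $\Psi=4\beta_1e_1^3+4\beta_2e_2^3-12C\delta^2e_2-6C\delta^3$. With bars denoting means, the decrement is
\[
\beta_1z^3+12z(\beta_1\bar e_1^2-2C\bar\delta\bar e_1+2C\bar\delta^2)-6C|\delta'^{\,3}-\delta^3| .
\]
Now complete the square in $\bar e_1$ and use $12z\bar\delta^2=4|\delta'^{\,3}-\delta^3|-z^3$. The case $\ell=2$ is symmetric.

If $u_1$ and $u_2$ are nondecreasing, then $\delta$ performs a closed walk in which each type has total length $H$. The two types also have the same sum of $|\delta'^{\,3}-\delta^3|$. So the two coefficients of this term in \eqref{drop} may be replaced by their mean, which is $\gamma/2$. We obtain
\begin{equation}\label{ident}
3H-W=(\text{gain of the walk})-12\sum_{\rm jumps}\beta_\ell z(\tau-\tau^*)^2 .
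\end{equation}
In particular, $3H-W\le\lambda n$ for nondecreasing periodic pairs.

\emph{Realization of a rotation.} The steps of an optimal rotation determine the successive values of $u$, up to a common constant. Place each jump at its time $\tau^*$. By \eqref{ident} it suffices to show that these times increase strictly. This is clear for consecutive jumps of the same type.

Put $\nu_1=A/\beta_1$ and $\nu_2=B/\beta_2$, so that $0<\nu_1+\nu_2-1<\min(\nu_1,\nu_2)$. At a local maximum $y$ or a local minimum $-y$ of the walk, the difference of the two adjacent times is
\[
\tfrac12(\nu_1z_1+\nu_2z_2)-(\nu_1+\nu_2-1)y .
\]
By (S) and optimality, $2y\le z_1+z_2$. So this difference is positive.

\emph{Arbitrary pairs.} Call $3H-W-\lambda n$ the \emph{surplus}, and suppose that some periodic pair has positive surplus. Take $n$ minimal, and then take a pair maximizing $3H-W$. If only $u_\ell$ jumps at some time, with signed height $z$, the second derivative of $W$ with respect to this time is $24\beta_\ell z$. Hence $z>0$.

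The pair cannot be nondecreasing, so it has a common jump. There is only one in each period. Otherwise one of the blocks between common jumps would have positive surplus and fewer pieces. We thus obtain a nondecreasing pair on $[0,H]$ with $n$ pieces and positive surplus. We shall prolong it until its periodic extension is nondecreasing as well, which gives a contradiction.

Give the plane the Euclidean norm $|e|^2=4q(e)$, so that $3H-W=3\int_0^H(1-|e|^2)\,dt$. Between jumps, $e$ moves along segments in the direction $(1,1)$, from which we measure angles. The vectors $(1,0)$ and $(0,1)$ have angles $\varphi_1$ and $-\varphi_2$, where $\varphi_\ell\in(0,\pi/2)$ because $\beta_\ell>0$.

Varying $H$ shows that $e(H-)$ lies on the unit circle, say at angle $\varphi$. The last segment contributes more than $\lambda$ to $3H-W$. For $n=2$ this follows from the positive surplus, and for $n>2$ the segment could otherwise be deleted. Hence $|\varphi|<\pi/2$, and the full chord ending at angle $\varphi$ also contributes more than $\lambda$. The contribution of such a chord is proportional to $\cos^3\varphi$.

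Suppose that $\varphi>\varphi_1$. A positive jump of $u_1$ takes $e(H-)$ to the point of the circle at angle $\pi+2\varphi_1-\varphi$. Append this jump and the chord starting there. The new chord ends at angle $\varphi-2\varphi_1$, and $|\varphi-2\varphi_1|<\varphi$. We have added one piece and a contribution exceeding $\lambda$, so the surplus stays positive. If $\varphi<-\varphi_2$, a jump of $u_2$ similarly replaces $\varphi$ by $\varphi+2\varphi_2$.

This procedure stops. For example, if $\varphi_2\le\varphi_1$, then finitely many operations of the first kind give $\varphi\le\varphi_1$, and operations of the second kind preserve this inequality. At the end $\varphi\in[-\varphi_2,\varphi_1]$, which means that both coordinates of $e(H-)$ are nonnegative. The same argument for the reflected functions $H-u_\ell(H-t)$ makes both coordinates of $e(0+)$ nonpositive. The jump $e(H-)-e(0+)$ of the periodic extension is then nonnegative, as required.
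\eop

The third lemma describes limits of almost optimal systems. We identify a step of positive length with a point $(x,x')$ of the plane.

\begin{lemma}\label{order}
Let $X_R$, $R\ge1$, be symmetric systems with uniformly bounded points and lengths at least $z_0>0$. Suppose that the gain of $X_R$ is within $o(1)$ of the maximum for its counts, and that the sets of steps converge to $\mathcal X$ in the Hausdorff metric. Let a step $x\to x'$ of $\mathcal X$ send $(x,j)$ to $(x',j)$ if it is an up-step, and to $(x',j+1)$ if it is a down-step, for $j\in\mathbb Z$. This defines a strictly increasing map, where pairs are ordered first by $j$ and then by $x$. Moreover, in $\mathcal X$ every start of an up-step is smaller than every start of a down-step.
\end{lemma}

\noindent\textbf{Proof.}
The set $\mathcal X$ is compact and symmetric, and each of its steps has a predecessor and a successor in $\mathcal X$. Two consecutive steps of $\mathcal X$ are limits of two steps of $X_R$. These can be made consecutive by moving the start of the second, together with the end of one of its predecessors. The move and its effect on the gain are $o(1)$. Hence none of (E), (S) and (M) can improve a pair of steps of $\mathcal X$, since it would improve $X_R$ by a fixed amount.

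Two steps of the same type with the same start have a common predecessor. By (M) they have the same length. By symmetry the same holds for steps with the same end. Together with (E), this shows that the steps of each type form the graph of a strictly increasing function.

Define $\bar y$, $x^-$ and $x^+$ for $\mathcal X$ as in the proof of Lemma \ref{rot}. Then $\mathcal X$ contains $x^-\to\bar y\to-x^+$, and (S) gives $x^-\le x^+$. Suppose that $x^-=x^+=x$. The steps $x\to\bar y$ and $x\to-\bar y$ have a common predecessor. So \eqref{foc} holds at $y=x$ with $z_1=\bar y+x$ and $z_2=\bar y-x$. It also holds at $y=\bar y$ with the same lengths. Thus $|x|=\bar y$, contrary to $z_1,z_2>0$.

Therefore $x^-<x^+$. By symmetry, every end of a down-step is smaller than every end of an up-step. These two facts and the monotonicity within each type prove the lemma.
\eop

\noindent\textbf{Proof of Theorem \ref{inter}.}
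(a) By \eqref{cell} and \eqref{scale}, the supremum of $(3H-W)/n$ over periodic pairs is $2\kappa^{-1/2}$. By Lemma \ref{red} it equals $\lambda$, and Lemma \ref{rot}(a) gives $\kappa=\inf\kb$. The pair built from an optimal rotation has jumps in balanced order. Rescaling the rotation cannot increase its gain, so $W=H=\Gamma(\bn)/2$. Hence $n^2W/H^3=\kb(n_1/n)$.

(b) Put $\chi(n_1/n)=\Gamma(\bn)/n=2\kb(n_1/n)^{-1/2}$. By homogeneity and superadditivity, $\chi$ is concave on the rationals, so it extends to a concave function on $(0,1)$.

Suppose that $\Gamma(\bn+\bn')=\Gamma(\bn)+\Gamma(\bn')$. Optimal systems for $\bn$ and $\bn'$, together with their mirror images, then form an optimal system. Apply Lemma \ref{order} to this constant sequence. Since $(x,0)<(\tilde x,1)$ for all points $x,\tilde x$, the numbers of down-steps in two walks with equally many steps differ by at most one. So all closed walks have the same proportion of down-steps, and $\bn$ and $\bn'$ are proportional. Thus $\chi$ is not affine on any interval and is strictly concave.

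H\"older's inequality in \eqref{bal} gives
\begin{equation}\label{ends}
\kb(\omega)\ge\frac{\alpha_1}{\omega^2}+\frac{\alpha_2}{(1-\omega)^2}.
\end{equation}
So $\chi$ tends to zero at both ends and has a unique maximizer.

(c) Fix $\varrho$. At rational points $\chi$ is continuous in $(A,B)$. By concavity this continuity is locally uniform in $\omega$, so the unique maximizer $\omega^*$ is continuous. Let $B=1$ and $A\to0$. Then $\alpha_1\to0$, $\gamma\to0$ and $\alpha_2\to1$. Formula \eqref{onek} with large $k$ gives $\limsup\kappa\le1$, and \eqref{ends} forces $\omega^*\to0$. By symmetry $\omega^*\to1$ as $B/A\to0$.

Now fix $\omega=r_1/r$, where $\br=(r_1,r_2)$ has coprime entries and $r=r_1+r_2$. We show that the one-sided derivatives $\chi_\pm'(\omega)$ are different, and that they are continuous in $(A,B)$. Choose $\br'\in\mathbb Z^2$ with $r_1'r_2-r_1r_2'=1$, and put $\bn^\pm=R\br\pm\br'$ for large $R$. These vectors have coprime entries, and
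\begin{equation}\label{farey}
r\,n_1^\pm=r_1n^\pm\pm1 .
\end{equation}
Consequently, as $R\to\infty$,
\begin{equation}\label{dR}
d_R^\pm:=\Gamma(\bn^\pm)-R\Gamma(\br)\to\pm\big\{(r_1'+r_2')\chi(\omega)+\chi_\pm'(\omega)/r\big\}.
\end{equation}

Suppose that $\chi_+'(\omega)=\chi_-'(\omega)$. Let $X_R$ consist of optimal rotations for $\bn^+$ and $\bn^-$ and their mirror images. Its counts are $4R\br$, and by \eqref{dR} its gain is $\Gamma(4R\br)+o(1)$. By Lemma \ref{rot}(b), Lemma \ref{order} applies along a subsequence.

By \eqref{farey}, the rotation for $\bn^+$ leads from index $n_2^+-1$ to index $n_2^+$ in $r$ steps, of which $r_1$ are down-steps. This walk begins at the start of an up-step and finishes at the start of a down-step. The rotation for $\bn^-$ has a walk with the same counts from index $n_2^-$ to index $n_2^--1$. It begins at the start of a down-step and finishes at the start of an up-step. Passing to limits, we obtain two such walks in $\mathcal X$. They reverse the order of their initial points, which contradicts Lemma \ref{order}. Hence $\chi_+'(\omega)<\chi_-'(\omega)$.

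For the continuity, consider an optimal rotation for $\bn^\pm$. Its points are bounded. So for some $i$ the steps from $x_i$ and $x_{i+1}$ have the same type, and both their starts and their ends are $O(1/R)$ apart. Exchange these ends. For large $R$ the types are preserved, because the lengths are at least $z_0$. The change of the gain is a mixed second difference of $\alpha_\ell z^3$, and so it is $O(R^{-2})$. By \eqref{farey}, the exchange splits the rotation into closed walks with counts $\br$ and $\bn^\pm-\br$. Therefore
\[
0\le d_R^\pm-d_{R-1}^\pm=\Gamma(\bn^\pm)-\Gamma(\br)-\Gamma(\bn^\pm-\br)=O(R^{-2}),
\]
locally uniformly in $(A,B)$. The convergence in \eqref{dR} is thus locally uniform, and $\chi_\pm'(\omega)$ are continuous in $(A,B)$.

Both derivatives are positive for small $B/A$ and negative for large $B/A$. So their sum vanishes at some ratio. There $\chi_-'(\omega)>0>\chi_+'(\omega)$. These inequalities persist in a neighbourhood, on which $\omega^*=\omega$.
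\eop

\section{Confidence bands and examples}\label{sec5}

We return to the criteria \eqref{phip}, which measure the squared width of a confidence band for the difference of the curves, up to the critical value. Assume that $h(s)=c^\top(s)\bM^{-1}c(s)$ does not vanish identically. The subgradients of $\Phi_p$ at $\bM^{-1}$ have the form $\bL=\int c\,c^\top d\mu$. For $p<\infty$ the measure $\mu$ has density $(h/\|h\|_p)^{p-1}$. For $p=\infty$ it is any probability measure on the maximizers of $h$. Thus
\begin{equation}\label{QL}
\bQ_\bL(t)=\int\zeta(t,s)\zeta^\top(t,s)\,\mu(ds),\qquad\zeta(t,s)=\bS^{-1}\ddot\bF^\top(t)\bM^{-1}c(s).
\end{equation}

\begin{corollary}\label{same}
Let both groups have the same vector $f$ of regression functions and no common parameters. Let $\sigma_1\le\sigma_2$ and $\Phi=\Phi_p$ with $1\le p\le\infty$, and suppose that the limit \eqref{limcom} is positive. Then
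\begin{equation}\label{eff}
\lim_{N\to\infty}\frac{\mathcal E_N}{\mathcal E_N^{\rm com}}=\frac{\kappa}{4(\sigma_1^2+\sigma_2^2-2\varrho\sigma_1\sigma_2)},
\end{equation}
where $\kappa$ belongs to $A=\sigma_1^2$, $B=\sigma_2^2$ and $C=-\varrho\sigma_1\sigma_2$. This limit does not depend on $f$ or $p$.
\begin{enumerate}
\item[(a)] If $\varrho\ge\min(1/2,\sigma_1/\sigma_2)$, then nested designs are asymptotically optimal and
\[
\kappa=\min_{k\ge1}(k+1)^2\big\{(1-\varrho^2)\sigma_1^2+(\sigma_2-\varrho\sigma_1)^2/k^2\big\}.
\]
In this case common time points are asymptotically optimal if and only if $\sigma_2/\sigma_1\le s(\varrho)$.
\item[(b)] If $\varrho<0$, then $\kappa=\kb(\omega^*)$, and common time points are not asymptotically optimal.
\item[(c)] If $\sigma_1=\sigma_2$, the limit \eqref{eff} is $1$ for $\varrho\ge0$. For $\varrho<0$ it is $(2+\varrho)/(2-2\varrho)$, and the best arrangement observes the groups alternately.
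\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.}
Here $\bF=\mathbf I_2\otimes f$ and $\bM=\bS^{-1}\otimes\bM_f$, where $\bM_f=\int_a^b\dot f\dot f^\top dt+f(a)f^\top(a)/a$. Hence $\zeta(t,s)=\{\ddot f^\top(t)\bM_f^{-1}f(s)\}(1,-1)^\top$. Every $\bQ_\bL(t)$ is therefore a nonnegative multiple of $(1,-1)^\top(1,-1)$, and \eqref{eff} follows from Theorem \ref{main} by homogeneity.

Part (a) is Theorem \ref{nested} with \eqref{thr}. Part (b) follows from Theorem \ref{inter} and $\kb(1/2)<4(A+B+2C)$. In (c), use Remark \ref{remnest} for $\varrho>0$ and the formula for $C=0$ if $\varrho=0$. For $\varrho<0$, symmetry and uniqueness give $\omega^*=1/2$, and \eqref{onek} applies.
\eop

For equal variances and $\varrho=-0.5$, alternation halves the excess. As $\varrho\to-1$ the ratio tends to $1/4$, which by \eqref{four} is the smallest possible value in any model. Table \ref{tab} gives some values for positive correlation.

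\begin{table}[ht]
\centering
\caption{\label{tab}\emph{The optimal order $k$ of nesting and the limit \eqref{eff}, from Corollary \ref{same}(a).}}
\medskip
\begin{tabular}{|c||c|c||c|c||c|c|}
\hline
&\multicolumn{2}{c||}{$\varrho=0.5$}&\multicolumn{2}{c||}{$\varrho=0.7$}&\multicolumn{2}{c|}{$\varrho=0.9$}\\
\hline
$\sigma_2/\sigma_1$&$k$&limit&$k$&limit&$k$&limit\\
\hline
1&1&1&1&1&1&1\\
2&2&0.984&2&0.954&2&0.792\\
3&2&0.743&2&0.711&3&0.591\\
5&3&0.571&3&0.540&4&0.456\\
\hline
\end{tabular}
\end{table}

For the maximal variance, the two models may differ and may share parameters.

\begin{corollary}\label{max}
Let $\Phi=\Phi_\infty$, suppose that $h$ has a unique maximizer $s^*$, and put $\zeta(t)=\zeta(t,s^*)$. Then
\[
\lim_{N\to\infty}N^2\mathcal E_N=\frac1{12}\Big(\int_a^b\kappa\big(\zeta(t)\zeta^\top(t)\big)^{1/3}dt\Big)^3,
\]
with $\kappa$ as determined in Section \ref{sec4}. If $|\varrho|\ge1/2$, common time points are asymptotically optimal if and only if, for all $t\in[a,b]$,
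\[
\varrho\,\zeta_1(t)\zeta_2(t)\le0\qquad\text{and}\qquad\max_\ell\sigma_\ell|\zeta_\ell(t)|\le s(\varrho)\min_\ell\sigma_\ell|\zeta_\ell(t)| .
\]
\end{corollary}

\noindent\textbf{Proof.}
The formula follows from Theorem \ref{main} and \eqref{QL}. Let $|\varrho|\ge1/2$. By Theorem \ref{nested}, \eqref{thr}, \eqref{onek} and the formula for $C=0$, the equality $\kappa(\zeta\zeta^\top)=4\zeta^\top\bS\zeta$ holds exactly under the two displayed conditions. The set of $t$ where they fail is open in $[a,b]$. So the two integrals in Theorem \ref{main} agree if and only if this set is empty.
\eop

\begin{remark}
{\rm
The results concern the excess over $\Phi(\bM^{-1})$ for large $N$. They do not identify exact optimal designs for small samples. If $\bQ_\bL(t)$ has rank two, as can happen for different models and $p<\infty$, Theorem \ref{main} still holds, but we have only the variational formula \eqref{kappa} and the bounds \eqref{four} for its constant.
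}
\end{remark}

\end{document}
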